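# Coercivity conditions and zeros of quasimonotone and maximal monotone operators in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranjbar proved that a monotone operator on a Hadamard space which satisfies the range condition has a zero exactly when a coercivity condition R1 holds, and has a nonempty bounded set of zeros exactly when a condition R2 holds. We extend both equivalences to pseudomonotone operators that admit a *resolving pair*. Such a pair exists if one resolvent has an everywhere defined continuous selection, and also for the displacement operator of every continuous mapping. A quasimonotone operator with a resolving pair has a zero as soon as a relaxed form of R1 holds on one sufficiently large sphere. We also show that maximal monotonicity can replace the range condition in Ranjbar's theorems if and only if the space is flat.

**Key Words and Phrases:** Inclusion problems, quasimonotone operators, maximal monotone operators, coercivity conditions, fixed point, Hadamard spaces.

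**2020 Mathematics Subject Classification:** 47H05, 47H10, 47J05, 47J20.

## 1. Problem description

Let $X$ be a Hadamard space with dual $X^*$ and let $A:X\to2^{X^*}$. We ask when the inclusion
$$\mathbf 0\in Ax\tag{1.1}$$
has a solution, and when its solution set is bounded.

For maximal monotone operators, both questions were answered in terms of coercivity conditions by Zhang, He and Jiang [21] in Hilbert spaces and by Ansari and Babu [2] for vector fields on Hadamard manifolds; see also [14]. Ranjbar [19, Theorems 4.1 and 5.1] treated Hadamard spaces. If $A$ is monotone and all its resolvents are everywhere defined (the range condition), then **R1** is equivalent to $A^{-1}(\mathbf0)\neq\emptyset$, and **R2** is equivalent to $A^{-1}(\mathbf0)$ being nonempty and bounded. His proofs rest on the nonexpansiveness of the resolvents. Kohsaka [16] studies monotone operators with one everywhere defined resolvent.

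In linear spaces, conditions of this kind are known to work for pseudomonotone and quasimonotone variational inequalities [3, 6, 10]. Khatibzadeh and Mohebbi [12, Theorem 2.5] obtained a coercivity criterion for pseudomonotone equilibrium problems in Hadamard spaces, assuming convexity in the second variable. This does not cover (1.1), because $y\mapsto\langle x^*,\overrightarrow{xy}\rangle$ need not be convex. Recently, Chaipunya [9] showed by an example on a tripod that maximal monotonicity does not imply the range condition, answering a question from [13].

We weaken both hypotheses of [19]. The range condition is replaced by the existence of a resolving pair (Definition 4.1), which for monotone operators is a strictly weaker requirement. The following results hold in every Hadamard space, with no compactness assumption.

- A quasimonotone operator with a resolving pair has a zero if a relaxed form of **R1** holds on one sufficiently large sphere. The zero lies in the corresponding closed ball (Theorem 4.1).
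- Both equivalences of [19] hold for pseudomonotone operators with a resolving pair (Theorems 4.1 and 5.1).
- These equivalences hold for all maximal monotone operators on $X$ if and only if $X$ is flat. Every non-flat space carries a maximal monotone operator which satisfies **R1** and **R2** and has no zero (Theorem 6.1).

Sections 7 and 8 contain applications. In particular, the range condition is removed from the fixed point results of [19].

## 2. Basic definitions and preliminaries

A *Hadamard space* is a complete geodesic metric space $(X,d)$ in which
$$d^2((1-t)x\oplus ty,p)\le(1-t)d^2(x,p)+td^2(y,p)-t(1-t)d^2(x,y)\tag{2.1}$$
for all $x,y,p\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. Segments are unique and vary continuously with their endpoints, distance functions are convex, and local geodesics are geodesics [4, 8]. The space is *flat* if (2.1) is always an equality. A flat Hadamard space is isometric to a closed convex subset of a Hilbert space (see, e.g., [18, Remark 3]). Open and closed balls are written $B_R(z)$ and $B_R[z]$.

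Put $k_{a,b}=d^2(a,\cdot)-d^2(b,\cdot)$. The quasilinearization of Berg and Nikolaev [5] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(k_{a,b}(y)-k_{a,b}(x)\big),$$
and their Cauchy–Schwarz inequality reads
$$|k_{a,b}(y)-k_{a,b}(x)|\le2\,d(a,b)\,d(x,y).\tag{2.2}$$
The dual $X^*$ of [1] consists of the classes $[t\overrightarrow{ab}]$, $t\in\mathbb R$, acting by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. Two classes are equal when their actions agree, and $\mathbf0=[\overrightarrow{aa}]$. In a convex subset of a Hilbert space, $[t\overrightarrow{ab}]$ is identified with $t(b-a)$.

**Definition 2.1.** An operator $A:X\to2^{X^*}$, with domain $\mathbb D(A)$ and graph $gra(A)$, is

- *monotone* if $\langle y^*,\overrightarrow{yx}\rangle+\langle x^*,\overrightarrow{xy}\rangle\le0$,
- *pseudomonotone* if $\langle y^*,\overrightarrow{yx}\rangle\ge0$ implies $\langle x^*,\overrightarrow{xy}\rangle\le0$,
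- *quasimonotone* if $\langle y^*,\overrightarrow{yx}\rangle>0$ implies $\langle x^*,\overrightarrow{xy}\rangle\le0$,

in each case for all $(x,x^*),(y,y^*)\in gra(A)$. A monotone operator is *maximal* if it has no proper monotone extension.

Each of the three properties implies the next. A pseudomonotone operator also satisfies
$$\langle x^*,\overrightarrow{xp}\rangle\le0\qquad\text{for all }(x,x^*)\in gra(A),\ p\in A^{-1}(\mathbf0).\tag{Z}$$
In linear spaces this is star monotonicity at every zero; see [11].

The resolvent of order $\lambda>0$ is $J^A_\lambda(u)=\{x:[\frac1\lambda\overrightarrow{xu}]\in Ax\}$. The *range condition* asks that $J_\lambda^A(u)\ne\emptyset$ for all $u\in X$ and $\lambda>0$. If $A$ is monotone, then $J_\lambda^A$ is single-valued and nonexpansive on its domain [13, Theorem 3.9].

In place of weak compactness we use a class of functions familiar from the methods of asymptotic centres [17] and barycentres [20]. Let $\Phi$ be the set of $\phi:X\to[0,\infty)$ such that $\sqrt\phi$ is $1$-Lipschitz and
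$$\phi((1-t)x\oplus ty)\le(1-t)\phi(x)+t\phi(y)-t(1-t)d^2(x,y)\tag{2.3}$$
for all $x,y\in X$ and $t\in[0,1]$. By (2.1) and Minkowski's inequality, $\Phi$ contains every finite convex combination of functions $d^2(y,\cdot)$. By [4, Proposition 2.2.17], each $\phi\in\Phi$ has a unique minimizer $c$, its *centre*, and
$$\phi(x)\ge\phi(c)+d^2(x,c)\qquad(x\in X).\tag{2.4}$$

**Lemma 2.1.** *The set $\Phi_{z,R}=\{\phi\in\Phi:\phi(z)\le R^2\}$ is compact for pointwise convergence. The centre $c$ of any $\phi\in\Phi_{z,R}$ lies in $B_R[z]$. If $d(z,c)=R$, then $\phi=d^2(c,\cdot)$.*

*Proof.* The set is closed in the compact product $\prod_{x\in X}[0,(R+d(z,x))^2]$. By (2.4), $\phi(c)+d^2(z,c)\le R^2$. If $d(z,c)=R$, then $\phi(c)=0$. In that case $\phi\ge d^2(c,\cdot)$ by (2.4), and $\phi\le d^2(c,\cdot)$ by the Lipschitz condition. $\square$

## 3. Coercivity conditions

The two conditions of [19] are as follows.

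- **R1**: for some $z\in X$ and $\delta>0$, each $x\in\mathbb D(A)$ with $d(x,z)>\delta$ admits $y\in\mathbb D(A)$ with $d(y,z)<d(x,z)$ and $\inf_{x^*\in Ax}\langle x^*,\overrightarrow{yx}\rangle\ge0$.
- **R2**: for some $z\in X$ and $\delta>0$, each $x\in\mathbb D(A)$ with $d(x,z)>\delta$ admits $y\in\mathbb D(A)$ with $d(y,z)<d(x,z)$ and $\sup_{y^*\in Ay}\langle y^*,\overrightarrow{yx}\rangle>0$.

For given $z\in X$ and $R>0$ we add a condition on one sphere.

- **R0**$(z,R)$: each $(x,x^*)\in gra(A)$ with $d(x,z)=R$ admits $y\in B_R(z)$ with $\langle x^*,\overrightarrow{yx}\rangle\ge0$.

Here $y$ may depend on $x^*$ and need not belong to $\mathbb D(A)$.

**Proposition 3.1.** *Condition* **R1** *implies* **R0**$(z,R)$ *for every $R>\delta$. If $A$ is quasimonotone, then* **R2** *implies* **R1**.

*Proof.* The first claim is immediate. For the second, if $\langle y^*,\overrightarrow{yx}\rangle>0$ for some $y^*\in Ay$, then quasimonotonicity gives $\langle x^*,\overrightarrow{yx}\rangle\ge0$ for all $x^*\in Ax$. $\square$

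## 4. Existence of solutions

**Definition 4.1.** A *resolving pair* for $A$ is a pair of continuous mappings $S,T:X\to X$ such that, for every $u\in X$,
$$Su\in[u,Tu]\qquad\text{and}\qquad[t\,\overrightarrow{(Tu)u}]\in A(Su)\ \text{ for some }t=t(u)>0.$$

Every fixed point of $T$ is then a zero of $A$. There are two basic examples.

1. If some resolvent $J_\lambda^A$ has a continuous selection $J:X\to X$, then $(J,J)$ is a resolving pair. This covers every monotone operator with one everywhere defined resolvent.
2. If $T:X\to X$ is continuous and $[\overrightarrow{(Tx)x}]\in Ax$ for all $x$, then $(I,T)$ is a resolving pair. This covers every continuous mapping of a Hilbert space into itself.

In the following lemmas, $(S,T)$ is a resolving pair for $A$, and $z\in X$ and $R>d(z,Sz)$ are fixed. Put
$$U=\{u\in X:d(z,Su)<R\},$$
an open set containing $z$. Write
$$\sigma(u)=d(u,Su),\qquad\tau(u)=d(u,Tu),\qquad e(u,p)=\langle\overrightarrow{(Tu)u},\overrightarrow{(Su)p}\rangle.$$
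Since $d(Su,Tu)=\tau(u)-\sigma(u)$,
$$2e(u,p)=d^2(Tu,p)-d^2(u,p)-\tau(u)^2+2\sigma(u)\tau(u).$$
We say that $\phi\in\Phi$ is *admissible at $u$* if
$$\phi(Tu)-\phi(u)\le\tau(u)^2-2\sigma(u)\tau(u).\tag{4.1}$$
For a convex combination $\phi=\sum w_id^2(y_i,\cdot)$, this means $\sum w_ie(u,y_i)\le0$. For fixed $\phi$, the set of $u$ satisfying (4.1) is closed.

Finally, a point $x$ is *outward* if $x=Su$ for some $u$ with $Tu\ne u$ and $u\in[z,Tu]$.

**Lemma 4.1.** *If $x$ is outward and $d(z,x)=R$, then some $x^*\in Ax$ satisfies $\langle x^*,\overrightarrow{xy}\rangle>0$ for all $y\in B_R(z)$.*

*Proof.* Let $u$ be as above and let $\gamma$ be the unit speed geodesic from $z$ to $Tu$. Then $u=\gamma(\alpha)$, $x=\gamma(R)$ and $Tu=\gamma(\beta)$, where $0\le\alpha\le R\le\beta$ and $\alpha<\beta$. For $y\in B_R(z)$, the function $g(s)=d^2(\gamma(s),y)-(s-R)^2$ is convex by (2.1), and $g(0)<0\le g(R)$. Hence
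$$\frac{2e(u,y)}{\beta-\alpha}=\frac{g(\beta)-g(\alpha)}{\beta-\alpha}\ge\frac{g(R)-g(0)}R>0.$$
Take $x^*=[t(u)\overrightarrow{(Tu)u}]$. $\square$

The next lemma is a version of Minty's classical argument.

**Lemma 4.2.** *If $\phi\in\Phi$ is admissible at every point of a neighbourhood of its centre $c$, then $Tc=c$.*

*Proof.* Put $a=Tc$, $L=d(c,a)$ and $v=(1-s)c\oplus sa$, with $s>0$ small. Admissibility at $c$ gives $\phi(a)\le\phi(c)+L^2$, so $\phi(v)\le\phi(c)+s^2L^2$ by (2.3). By (2.4) and admissibility at $v$,
$$d^2(c,Tv)\le\phi(Tv)-\phi(c)\le s^2L^2+d^2(v,Tv).$$
Together with (2.2), this yields
$$s^2L^2\ge k_{c,v}(Tv)\ge k_{c,v}(a)-2sL\,d(a,Tv)=(2s-s^2)L^2-2sL\,d(a,Tv).$$
Divide by $s$ and let $s\to0$. Since $Tv\to a$, we obtain $L=0$. $\square$

**Lemma 4.3.** *Let $\phi\in\Phi_{z,R}$ have centre $c$ and be admissible at a point $u\in[z,c]$. If $d(z,Su)=R$, then $Su=c$.*

*Proof.* Write $x=Su=(1-\theta)u\oplus\theta Tu$, so that $\sigma(u)=\theta\tau(u)$. By (2.3) and (4.1),
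$$\phi(x)\le\phi(u)+\theta(1-2\theta)\tau(u)^2-\theta(1-\theta)\tau(u)^2=\phi(u)-d^2(u,x).$$
Let $L=d(z,c)\le R$ and $u=(1-t)z\oplus tc$. Then $d(u,x)\ge R-tL\ge0$. Using (2.4) and (2.3), we get
$$\begin{aligned}d^2(x,c)&\le\phi(u)-\phi(c)-d^2(u,x)\\&\le(1-t)R^2-t(1-t)L^2-(R-tL)^2=-t(R-L)^2\le0.\qquad\square\end{aligned}$$

**Lemma 4.4.** *Let $\phi\in\Phi_{z,R}$ be admissible at every point of $U$, and let $c$ be its centre. Then either $Tc=c$, or $c$ is outward and $d(z,c)=R$.*

*Proof.* Note that $\phi$ is admissible on $\overline U$. If $c\in U$, Lemma 4.2 applies. Otherwise let $u$ be the first point of $[z,c]$ outside $U$. Then $u\in\overline U$ and $d(z,Su)=R$, so $Su=c$ by Lemma 4.3. Hence $d(z,c)=R$, and $\phi=d^2(c,\cdot)$ by Lemma 2.1.

Suppose $u\ne c$. The segments $[z,c]$ and $[u,Tu]$ overlap in the nondegenerate segment $[u,c]$. Thus $[z,c]$ followed by $[c,Tu]$ is a local geodesic, and hence a geodesic. So $c$ is outward.

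Now suppose $u=c$. Then $Sc=c$ and $[z,c]\setminus\{c\}\subset U$. Put $a=Tc$ and $L=d(c,a)$. It suffices to show that $c\in[z,a]$. If this fails, then $L>0$ and
$$d(z,a)=L+(1-\kappa)R\qquad\text{for some }\kappa>0.$$
For $0<\varepsilon<\min\{R,L/2\}$, let $v_0\in[z,c]$ be at distance $\varepsilon$ from $c$. For $0\le s\le\varepsilon$, let $v_s\in[v_0,a]$ be at distance $s$ from $v_0$, and put $\rho_s=d(v_s,a)-L$. The triangle inequality and the convexity of $d(\cdot,a)$ on $[z,c]$ give
$$|\rho_s|\le d(v_s,c)\le2\varepsilon,\qquad\rho_s\le(1-\kappa)\varepsilon-s.\tag{4.2}$$
If $v_s\in\overline U$, then (4.1) and (2.2) give
$$\begin{aligned}2\sigma(v_s)\tau(v_s)&\le k_{v_s,c}(Tv_s)+d^2(c,v_s)\\&\le k_{v_s,c}(a)+4\varepsilon\,d(Tv_s,a)+4\varepsilon^2\\&\le2L\rho_s+4\varepsilon\,d(Tv_s,a)+8\varepsilon^2.\end{aligned}$$
As $\varepsilon\to0$, we have $Tv_s\to a$ and $\tau(v_s)\to L$ uniformly in $s$. Hence $\sigma(v_s)\le\rho_s+o(\varepsilon)$, uniformly over those $s$ for which $v_s\in\overline U$. By (4.2), we can fix $\varepsilon$ so small that
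$$v_s\in\overline U\quad\Longrightarrow\quad s+\sigma(v_s)<\varepsilon.\tag{4.3}$$
For such $s$ we have $d(z,Sv_s)\le R-\varepsilon+s+\sigma(v_s)<R$, that is, $v_s\in U$. The set $\{s\in[0,\varepsilon]:v_s\in U\}$ is therefore open and closed in $[0,\varepsilon]$. It contains $0$, so it contains $\varepsilon$, which contradicts (4.3). $\square$

Quasimonotonicity enters in the next lemma. Its dichotomy is modelled on that of Aussel and Hadjisavvas [3] in linear spaces. We use barycentres in place of convex combinations, and an additional variable $t$ to control the position of $Su$.

**Lemma 4.5.** *Let $A$ be quasimonotone and suppose that $T$ has no fixed point in $B_R(z)$. Then for any $u_1,\dots,u_n\in U$ there is $x\in B_R[z]$ with $e(u_i,x)\le0$ for all $i$.*

*Proof.* Put $h_i(x)=\max\{0,e(u_i,x)\}$ and $h=\sum h_i$, and suppose that $h>0$ on $B_R[z]$. Let $y_i=Su_i\in B_R(z)$. For $w$ in the standard simplex $\Sigma\subset\mathbb R^n$, let $b(w)$ be the centre of $\phi_w=\sum w_id^2(y_i,\cdot)$. Since $\phi_w(z)<R^2$, we have $\phi_w\in\Phi_{z,R}$ and $b(w)\in B_R(z)$. Adding (2.4) for $\phi_w$ and $\phi_{w'}$ gives
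$$2d^2(b(w),b(w'))\le4R^2\sum|w_i-w_i'|,$$
so $b$ is continuous.

For $(w,t)\in\Sigma\times[0,1]$, put $u=(1-t)z\oplus tb(w)$ and $x=Su$. Let $\pi$ be the nearest point map of $\mathbb R$ onto $[0,1]$. By Brouwer's theorem, the mapping
$$(w,t)\mapsto\left(\Big(\frac{w_i+h_i(x)}{1+h(x)}\Big)_{i=1}^n,\ \pi\big(t+R-d(z,x)\big)\right)$$
has a fixed point $(w,t)$. Let $u$ and $x$ correspond to it.

If $d(z,x)>R$, then $t=0$ and $x=Sz$, contrary to $d(z,Sz)<R$. So $x\in B_R[z]$, $h(x)>0$ and $w_i=h_i(x)/h(x)$. Consequently
$$V=\{v\in X:e(u_i,Sv)>0\text{ for all }i\text{ with }w_i>0\}$$
is an open neighbourhood of $u$. If $v\in V$ and $w_i>0$, quasimonotonicity at the points $y_i$ and $Sv$ gives $e(v,y_i)\le0$. Thus $\phi_w$ is admissible on $V$.

If $d(z,x)=R$, Lemma 4.3 gives $x=b(w)\in B_R(z)$, which is absurd. Hence $d(z,x)<R$, so $t=1$ and $u=b(w)$. By Lemma 4.2, $b(w)$ is a fixed point of $T$ in $B_R(z)$, a contradiction. $\square$

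**Theorem 4.1.** *Let $X$ be a Hadamard space and let $A:X\to2^{X^*}$ be a quasimonotone operator with a resolving pair $(S,T)$.*

(i) *For every $z\in X$ and $R>d(z,Sz)$, either $T$ has a fixed point in $B_R[z]$, or there is an outward point at distance $R$ from $z$.*

(ii) *If* **R0**$(z,R)$ *holds for some $z$ and some $R>d(z,Sz)$, then $A$ has a zero in $B_R[z]$. In particular, each of* **R1** *and* **R2** *implies $A^{-1}(\mathbf0)\neq\emptyset$.*

(iii) *If $A$ also satisfies* (Z), *in particular if $A$ is pseudomonotone, then $A^{-1}(\mathbf0)\ne\emptyset$, condition* **R1**, *and the hypothesis of* (ii) *are equivalent.*

*Proof.* (i) Suppose that $T$ has no fixed point in $B_R[z]$. For $u\in U$, let $K_u$ be the closed set of those $\phi\in\Phi_{z,R}$ which are admissible at $u$. By Lemma 4.5, any finitely many of the sets $K_u$ contain a common function $d^2(x,\cdot)$. By Lemma 2.1, some $\phi$ belongs to all of them, and its centre lies in $B_R[z]$. By Lemma 4.4, this centre is an outward point at distance $R$ from $z$.

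(ii) By Lemma 4.1, **R0**$(z,R)$ excludes the second alternative in (i). The last assertion follows from Proposition 3.1, with $R>\max\{\delta,d(z,Sz)\}$.

(iii) If $p\in A^{-1}(\mathbf0)$, then (Z) gives **R1** with $y=p$, any $z$, and any $\delta>d(z,p)$. The other implications follow from Proposition 3.1 and (ii). $\square$

**Remark 4.1.** Theorem 4.1 of [19] follows by taking $A$ monotone and $S=T=J_1^A$. The next examples show that quasimonotonicity, the continuity of the pair, and (Z) in part (iii) cannot be omitted.

**Example 4.1.** Let $P$ be the projection onto the closed unit ball of $\ell^2$, and let $K(x)=(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ be the classical fixed point free mapping of that ball. The continuous operator $A=I-KP$ satisfies **R1** with $y=z=0$ and $\delta=1$, but has no zero.

**Example 4.2.** In $\mathbb R^2$, let $G(x)=(1,x_2)$ and $z=(0,1)$. For $\mu>0$, the equation $x+\mu G(x)=u$ has the unique solution $x_\mu(u)=(u_1-\mu,\,u_2/(1+\mu))$. Let $\Gamma$ be the closed set $\{x_\mu(z):\mu\ge1\}$. Put $Ax=\{tG(x):t>0\}$ for $x\notin\Gamma$ and $Ax=\emptyset$ for $x\in\Gamma$. Since $G$ is monotone and never vanishes, $A$ is pseudomonotone and has no zero.

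If $x_\mu(u)\in\Gamma$ for all $\mu>0$, then $u_2(1-u_1+\mu)=1+\mu$ for all $\mu>0$, so $u=z$. But $x_{1/2}(z)\notin\Gamma$. Thus every $u$ has some $x_\mu(u)\notin\Gamma$, and this point belongs to $J^A_\lambda(u)$ for all $\lambda>0$. So the range condition holds.

If $x\notin\Gamma$ and $\|x-z\|>2$, then $z-x$ is not a positive multiple of $G(x)$. Choose $v$ with $\langle v,z-x\rangle>0>\langle v,G(x)\rangle$. For small $s>0$, the point $y=x+sv$ verifies **R2**. Hence, for pseudomonotone operators, the range condition and **R2** do not yield a zero.

**Example 4.3.** On $\mathbb R$, the continuous quasimonotone operator $Ax=\{|x|\}$ has zero set $\{0\}$, but satisfies neither **R1** nor **R2**.

## 5. Boundedness of the solution set

**Theorem 5.1.** *Let $X$ be a Hadamard space and let $A:X\to2^{X^*}$ have a resolving pair. Suppose that $A$ is pseudomonotone or, more generally, quasimonotone with property* (Z). *Then* **R2** *holds if and only if $A^{-1}(\mathbf0)$ is nonempty and bounded. In that case* **R2** *holds with every $z\in X$, for a suitable $\delta$.*

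*Proof.* Assume **R2**. By Theorem 4.1, $A^{-1}(\mathbf0)\ne\emptyset$. If a zero $p$ lay outside $B_\delta[z]$, there would be $(y,y^*)\in gra(A)$ with $\langle y^*,\overrightarrow{yp}\rangle>0$, contrary to (Z).

Conversely, let $A^{-1}(\mathbf0)$ be bounded and contain a point $p$. Let $(S,T)$ be a resolving pair and fix $z\in X$. Choose $\delta>d(z,Sz)$ with $A^{-1}(\mathbf0)\subset B_\delta[z]$. Suppose that the requirement in **R2** fails at a point $x$ with $R=d(x,z)>\delta$. Then $e(u,x)\le0$ whenever $d(z,Su)<R$. So $d^2(x,\cdot)\in\Phi_{z,R}$ is admissible on $U$, and its centre is $x$.

Since $x$ is not a zero, Lemma 4.4 shows that $x$ is outward. As $p\in B_R(z)$, Lemma 4.1 gives $x^*\in Ax$ with $\langle x^*,\overrightarrow{xp}\rangle>0$. This contradicts (Z). $\square$

**Remark 5.1.** This contains [19, Theorem 5.1]. As there, the domain of $A$ is not assumed to be convex.

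## 6. Maximality in place of the range condition

The Hilbert space results of [21] are stated for maximal monotone operators. We now determine the Hadamard spaces in which that hypothesis suffices.

**Lemma 6.1.** *If $X$ is not flat, there is a monotone operator $A_0:X\to2^{X^*}$, whose domain has at most three points, such that every $p\in X$ admits $(y,y^*)\in gra(A_0)$ with $\langle y^*,\overrightarrow{yp}\rangle>0$.*

*Proof. Step 1: choice of a segment.* Take a triangle for which some instance of (2.1) is strict. Its vertices are distinct. Let $[y_1,y_2]$ be a longest side and $b$ the opposite vertex. Rescaling the metric does not affect the statement, so assume $d(y_1,y_2)=2$. Let $\gamma:[-1,1]\to X$ be the unit speed geodesic from $y_1$ to $y_2$, and let $y_3=\gamma(0)$. For $p\in X$, define
$$\ell(p)=\tfrac14k_{y_1,y_2}(p),\qquad H(p)=d^2(p,y_1)-(1+\ell(p))^2,$$
$$q_p(s)=H(p)+(s-\ell(p))^2-d^2(p,\gamma(s)).$$
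The function $q_p$ is concave by (2.1) and vanishes at $\pm1$. Moreover $\ell(\gamma(s))=s$, and $\ell$ is $1$-Lipschitz by (2.2). Therefore
$$d(p,\gamma(s))\ge|s-\ell(p)|,\qquad0\le q_p(s)\le H(p).\tag{6.1}$$

Since $0<d(b,y_i)\le2$ for $i=1,2$, we have $|\ell(b)|<1$. We claim that $q_b(0)>0$. Otherwise $q_b\equiv0$ by concavity, so the distances from $b$ to the points of $[y_1,y_2]$ are those of the Euclidean comparison triangle. By the first variation formula [8, Corollary II.3.6], the angle at $y_1$ equals its comparison angle. By the flat triangle lemma [8, Proposition II.2.9], the convex hull of the triangle is then Euclidean, contrary to its choice.

Fix $\eta\in(0,1)$ so small that $\varepsilon_0=\frac12\eta\,q_b(0)\le1-|\ell(b)|$.

*Step 2: the operator.* Represent elements of $X^*$ by functions $g=tk_{a,a'}+\text{const}$, acting by $\langle g,\overrightarrow{xy}\rangle=g(y)-g(x)$. Put $w_1=w_2=(1-\eta)/2$, $w_3=\eta$ and $Eg=\sum w_ig(y_i)$. With indices modulo $3$, define
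$$A_0y_i=\{g\in X^*:g(y_i)-g(y_{i+1})=w_{i+2},\ Eg\le g(y_i)\},$$
and let $A_0$ be empty elsewhere. For $g\in A_0y_i$, the two conditions give $g(y_{i+2})-g(y_i)\le w_{i+1}$. Hence, for $g\in A_0y_i$ and $g'\in A_0y_{i+1}$,
$$\big(g(y_{i+1})-g(y_i)\big)+\big(g'(y_i)-g'(y_{i+1})\big)\le-w_{i+2}+w_{i+2}=0.$$
Thus $A_0$ is monotone. Since $g$ may be multiplied by a positive number, it remains to find, for each $p\in X$, an index $i$ and $g\in X^*$ with
$$g(y_{i+1})<g(y_i),\qquad Eg\le g(y_i)<g(p).\tag{6.2}$$

*Step 3: verification of (6.2).* For $p\in X$ and $\varepsilon\in\mathbb R$ with $|\ell(p)+\varepsilon|\le1$, let
$$g_{p,\varepsilon}=k_{\gamma(\ell(p)+\varepsilon),\,p}+H(p)-\varepsilon^2-2\varepsilon\ell(p).$$
Direct substitution gives $g_{p,\varepsilon}(\gamma(s))=q_p(s)-2\varepsilon s$. So the values of $g_{p,\varepsilon}$ at $y_1,y_2,y_3$ are $2\varepsilon,\,-2\varepsilon,\,q_p(0)$, and $Eg_{p,\varepsilon}=\eta q_p(0)$. Also, by (6.1), $g_{p,\varepsilon}(p)\ge H(p)-2\varepsilon\ell(p)$.

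If $\ell(p)>0$, then (6.2) holds with $i=3$ and $g=\ell$. If $\ell(p)<-1$, it holds with $i=1$ and $g=-\ell$. Now let $-1\le\ell(p)\le0$. If $H(p)=0$, then $d^2(p,\gamma(\ell(p)))=-q_p(\ell(p))\le0$, so $p=\gamma(\ell(p))$. The following cases are therefore exhaustive.

- *$q_p(0)>0$.* Take $i=3$ and $g=g_{p,0}$. Then $g(y_1)=0<q_p(0)=g(y_3)$ and $Eg\le g(y_3)$. Since $H(p)>0$, the point $p$ is not on $[y_1,y_2]$. Hence $g(p)=d^2(\gamma(\ell(p)),p)+H(p)>q_p(0)$.
- *$q_p(0)=0<H(p)$.* Take $i=1$ and $g=g_{p,\varepsilon}$ with $0<\varepsilon<\min\{1,H(p)/2\}$. Then $g(y_2)<Eg=0<g(y_1)=2\varepsilon<H(p)\le g(p)$.
- *$p=\gamma(s)$ with $-1<s\le0$.* Take $i=1$ and $g=g_{b,\varepsilon_0}$. Then $g(y_2)<g(y_1)=2\varepsilon_0=Eg$. The function $g\circ\gamma$ is concave and $g(y_3)=q_b(0)>g(y_1)$, so $g(p)>g(y_1)$.
- *$p=y_1$.* Take $i=2$ and $g=-g_{b,-\varepsilon_0}$. Then $g(y_3)=-q_b(0)<-2\varepsilon_0=g(y_2)=Eg$, and $g(p)=2\varepsilon_0>g(y_2)$. $\square$

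**Theorem 6.1.** *For a Hadamard space $X$, the following are equivalent.*

(i) *$X$ is flat.*

(ii) *Every maximal monotone operator $A:X\to2^{X^*}$ satisfies the range condition.*

(iii) *Every maximal monotone operator has a resolving pair.*

(iv) *Every maximal monotone operator satisfying* **R1** *has a zero.*

(v) *Every maximal monotone operator satisfying* **R2** *has a zero.*

*Proof.* (i)⇒(ii). Regard $X$ as a closed convex subset of a Hilbert space $\mathcal H$. The Debrunner–Flor theorem [7, Théorème 2.1] states that, for a monotone set $M\subset X\times\mathcal H$ and $u\in\mathcal H$, there is $x\in X$ with $\langle u-x-y^*,x-y\rangle\ge0$ for all $(y,y^*)\in M$. Apply it to $M=gra(\lambda A)$ and $u\in X$. Adding $(x,[\frac1\lambda\overrightarrow{xu}])$ to $gra(A)$ then preserves monotonicity, so $x\in J_\lambda^A(u)$ by maximality.

For (ii)⇒(iii), take $S=T=J_1^A$. Theorem 4.1 gives (iii)⇒(iv), and Proposition 3.1 gives (iv)⇒(v).

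(v)⇒(i). If $X$ is not flat, extend the operator $A_0$ of Lemma 6.1 to a maximal monotone operator $A$ by Zorn's lemma. By Lemma 6.1, $A$ satisfies **R2** for any ball $B_\delta[z]$ containing $\mathbb D(A_0)$. By the same lemma and (Z), $A$ has no zero. $\square$

**Remark 6.1.** The failure of (ii) on the tripod is due to Chaipunya [9, Theorem 3.3]. Theorem 6.1 shows that (ii), and even its consequences (iv) and (v), fail in every non-flat space. There is no conflict with [2], which concerns tangent vector fields rather than operators with values in $X^*$.

## 7. Application to quasiconvex minimization

Let $f:X\to(-\infty,+\infty]$ be proper, and write $x_t=(1-t)x\oplus ty$. The function $f$ is *quasiconvex* if always $f(x_t)\le\max\{f(x),f(y)\}$. It is *weakly convex* if, for some $\rho\ge0$, always
$$f(x_t)\le(1-t)f(x)+tf(y)+\tfrac\rho2t(1-t)d^2(x,y).$$
Consider the proximal subdifferential
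$$\partial_Pf(x)=\Big\{[\tfrac1\lambda\overrightarrow{xu}]:\lambda>0,\ u\in X,\ x\text{ minimizes }f+\tfrac1{2\lambda}d^2(u,\cdot)\Big\},$$
and call its zeros *critical points*. Every minimizer of $f$ is critical.

**Corollary 7.1.** *Let $f$ be proper, lower semicontinuous, quasiconvex and weakly convex, and let $A=\partial_Pf$. Then* **R1** *implies that $f$ has a critical point. If every critical point is a minimizer, then* **R1** *holds if and only if $f$ attains its minimum, and* **R2** *holds if and only if the set of minimizers is nonempty and bounded.*

*Proof.* Fix $\lambda>0$ with $\lambda\rho<1$. The function $f+\frac1{2\lambda}d^2(u,\cdot)$ is strongly convex. By [4, Proposition 2.2.17], it has a unique minimizer $Pu$, and its value at $y$ exceeds its minimum by at least $\frac{1-\lambda\rho}{2\lambda}d^2(y,Pu)$. Adding these estimates for $u$ and $v$ and using (2.2) gives $(1-\lambda\rho)d(Pu,Pv)\le d(u,v)$. So $(P,P)$ is a resolving pair.

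Let $x$ minimize $f+\frac1{2\mu}d^2(u,\cdot)$ for some $\mu>0$, and let $\langle\overrightarrow{xu},\overrightarrow{xy}\rangle>0$. By (2.1), for small $t>0$,
$$d^2(u,x_t)\le d^2(u,x)-2t\langle\overrightarrow{xu},\overrightarrow{xy}\rangle+t^2d^2(x,y)<d^2(u,x).$$
Hence $f(x_t)>f(x)$, and quasiconvexity gives $f(y)>f(x)$. This shows that $A$ is quasimonotone, and that (Z) holds if all critical points are minimizers. Apply Theorems 4.1 and 5.1. $\square$

## 8. Application to fixed point theory

For a continuous mapping $T:X\to X$, let $A_Tx=\{[\overrightarrow{(Tx)x}]\}$. Then $(I,T)$ is a resolving pair, and $A_T^{-1}(\mathbf0)$ is the fixed point set $F(T)$. The operator $A_T$ is quasimonotone exactly when
$$\min\{d^2(Tx,y)-d^2(Tx,x),\ d^2(Ty,x)-d^2(Ty,y)\}\le d^2(x,y)\qquad(x,y\in X).\tag{8.1}$$
It is monotone exactly when $T$ is *pseudocontractive*, that is, $\langle\overrightarrow{(Tx)(Ty)},\overrightarrow{xy}\rangle\le d^2(x,y)$ for all $x,y$. By (2.2), nonexpansive mappings are pseudocontractive. Theorems 4.1 and 5.1 now give the following.

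**Corollary 8.1.** *Let $T:X\to X$ be continuous and satisfy* (8.1). *For all $z\in X$ and $R>0$, either $T$ has a fixed point in $B_R[z]$, or some $x$ with $d(z,x)=R$ satisfies $x\in[z,Tx]$ and $x\ne Tx$. In particular, $T$ has a fixed point if $X$ is bounded.*

For nonexpansive mappings this alternative is due to Kirk [15], who proved it on bounded open sets.

**Corollary 8.2.** *Let $T:X\to X$ be continuous with $A_T$ pseudomonotone; for instance, let $T$ be nonexpansive or a continuous pseudocontraction. Then $A_T$ satisfies* **R1** *if and only if $F(T)\ne\emptyset$, and satisfies* **R2** *if and only if $F(T)$ is nonempty and bounded.*

Corollaries 7.1 and 7.2 of [19] assume that $T$ is nonexpansive and that $A_T$ satisfies the range condition. The latter is a real restriction in every non-flat space.

**Example 8.1.** Let $X$ be non-flat, take $y_1,y_2,y_3,b$ from the proof of Lemma 6.1, and let $T\equiv y_1$. If $x\in J_1^{A_T}(y_2)$, then $[\overrightarrow{xy_2}]=[\overrightarrow{y_1x}]$, so
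$$d^2(y_1,\cdot)+d^2(y_2,\cdot)-2d^2(x,\cdot)$$
is constant. Thus $x$ minimizes $d^2(y_1,\cdot)+d^2(y_2,\cdot)$, which forces $x=y_3$. Comparing the values at $y_3$ and $b$ gives $q_b(0)=0$, a contradiction. So the range condition fails even for this constant mapping, while Corollary 8.2 applies.
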